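# Aggregation of ordered smoothers in correlated noise: a remainder given by the Hadamard square of the covariance

Claude

*Autonomous unpublished manuscript*

A vector observed in Gaussian noise with known covariance matrix $\Sigma$ is to be estimated almost as well as by the best member of a finite set of ordered multipliers. The known oracle inequality for this problem has a remainder of the order of the largest eigenvalue of $\Sigma$ times a logarithm of the oracle risk. Here an estimator is constructed whose remainder is an absolute constant times $\sigma_\circ^2$, a normalized norm of the Hadamard square $\Sigma\circ\Sigma$. This quantity never exceeds the largest eigenvalue and can be smaller by a power of the dimension. For every $\Sigma$, it is the best possible order in the worst case over sets of multipliers and numberings of the coordinates. In contrast, weighted sums of the given estimates pay the largest eigenvalue in the worst case. For stationary noise, a remainder bounded uniformly in the dimension and in the set of multipliers is attainable if and only if the correlations are square summable.

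Keywords: *aggregation; ordered smoothers; correlated noise; long memory; unbiased risk estimation*

## 1 Introduction

This paper studies the price of tuning a linear estimator in the sequence space model when the errors are correlated and have unequal variances. The candidates are ordered smoothers, a class that contains smoothing splines and the usual spectral regularization methods.

For white noise of variance $\sigma^2$, the order of this price is known. Kneip [1] proved that minimizing the unbiased risk estimate costs at most $C\sigma^2\sqrt{1+r/\sigma^2}$, where $r$ is the oracle risk. Building on Leung and Barron [2] and Golubev [3], Chernousova, Golubev, and Krymova [4] replaced the square root by a logarithm with the help of exponential weighting. Bellec and Yang [5] then showed that $Q$-aggregation [6] costs only $C\sigma^2$. For unordered families with independent identically distributed errors, see [7] and the recent paper [8].

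For correlated noise, the available general bounds involve the largest eigenvalue $\sigma_{\max}^2$ of the covariance matrix. This is the case for exponential weighting of affine estimators [9] and for model selection with dependent errors [10]. The result closest to the present work is due to Krymova [11]. For ordered smoothers satisfying an additional condition, she obtained the remainder $2\beta\sigma_{\max}^2\log[C(1+r/\sigma_{\min}^2)]$, where $\beta\geqslant4$ and $\sigma_{\min}^2$ is the smallest eigenvalue. An analogue of [5] with $\sigma^2$ replaced by $\sigma_{\max}^2$ would remove the logarithm. It would still deteriorate polynomially with the dimension under long memory.

The aim here is to remove both the logarithm and the largest eigenvalue. Theorem 3 gives the remainder $C\sigma_\circ^2$, where $\sigma_\circ^2\leqslant\sigma_{\max}^2$ is defined by (2) below. Theorem 4 shows that this order is optimal in the worst case over sets of multipliers and numberings of the coordinates. Theorem 5 shows that a different kind of estimator is needed: every weighted sum of the candidates, including exponential weighting and $Q$-aggregation, loses at least $c\sigma_{\max}^2$ on some set of ordered multipliers.

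## 2 Problem Statement

The observations are

$$Y_i=\theta_i+\xi_i,\quad i=1,\dots,n,\tag{1}$$

where $\theta\in\mathbb R^n$ is unknown and $\xi\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is known and has diagonal entries $\sigma_i^2>0$. It may be singular. Write $x\cdot y$ for the coordinatewise product, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_\sigma^2=\sum_i\sigma_i^2x_i^2$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

The noise level is measured by

$$\sigma_\circ^2=\max_{\|d\|_\sigma=1}d^\intercal[\Sigma\circ\Sigma]\,d=\max_{\|d\|_\sigma=1}\frac12\operatorname{Var}\sum_{i=1}^nd_i\xi_i^2,\tag{2}$$

where $[\Sigma\circ\Sigma]_{ik}=\Sigma_{ik}^2$. This quantity does not depend on the numbering of the coordinates, and

$$\frac{\operatorname{tr}\Sigma^2}{\operatorname{tr}\Sigma}\leqslant\sigma_\circ^2\leqslant\max_i\frac{(\Sigma^2)_{ii}}{\sigma_i^2}\leqslant\sigma_{\max}^2.\tag{3}$$

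The three inequalities follow, respectively, by taking $d$ constant, from $2d_id_k\leqslant d_i^2+d_k^2$, and from $\Sigma^2\preceq\sigma_{\max}^2\Sigma$.

The candidates are the estimates $\hat\theta^h=h\cdot Y$, $h\in\mathcal H$, with $\mathcal H$ as in [4, 11].

**Definition 1.** *A finite set $\mathcal H\subset[0,1]^n$ is a set of ordered multipliers if $h_1\geqslant\dots\geqslant h_n$ for each $h\in\mathcal H$ and $\mathcal H$ is a chain, that is, any two of its elements are comparable coordinatewise.*

Let $R(\hat\theta,\theta)=\mathsf E_\theta\|\hat\theta-\theta\|^2$. The oracle risk is

$$r^{\mathcal H}(\theta)=\min_{h\in\mathcal H}R(\hat\theta^h,\theta)=\min_{h\in\mathcal H}\bigl\{\|(1-h)\cdot\theta\|^2+\|h\|_\sigma^2\bigr\},$$

and the unbiased estimate of $R(\hat\theta^h,\theta)$ is

$$\bar r(Y,\hat\theta^h)=\operatorname{tr}\Sigma+\sum_{i=1}^n\bigl[(1-h_i)^2Y_i^2-2(1-h_i)\sigma_i^2\bigr].$$

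The problem is to find an estimator whose excess risk $R(\hat\theta,\theta)-r^{\mathcal H}(\theta)$ is small for all $\theta$.

## 3 A Motivating Example

Consider the regression model $Z_i=f(t_i)+\bar\xi_i$, $i=1,\dots,n$, with independent centered Gaussian errors of known variances $v_i$. Let $\psi_1,\dots,\psi_n$ be orthonormal for the inner product $\langle f,g\rangle_n=n^{-1}\sum_if(t_i)g(t_i)$. The coefficients $Y_k=\langle Z,\psi_k\rangle_n$ follow model (1), and the eigenvalues of $\Sigma$ are $v_i/n$. Hence, by (3),

$$\sigma_{\max}^2=\frac1n\max_iv_i,\qquad\sigma_\circ^2\leqslant\frac1n\max_k\frac{\sum_iv_i^2\psi_k^2(t_i)}{\sum_iv_i\psi_k^2(t_i)}.$$

The first quantity is determined by the noisiest observation. The second is bounded in terms of weighted averages of the variances.

For instance, take $t_i=(i-1/2)/n$, $\psi_1=1$, $\psi_k(t)=\sqrt2\cos(\pi(k-1)t)$ for $k\geqslant2$, and $v_i=t_i^{-s}$ with $0<s<1/2$. Since $\psi_k^2\leqslant2$, $v_i\geqslant1$, and $n^{-1}\sum_iv_i^2\leqslant(1-2s)^{-1}$,

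$$\sigma_{\max}^2=\frac{(2n)^s}{n},\qquad\sigma_\circ^2\leqslant\frac{2}{(1-2s)n}.$$

Use the spline-type multipliers $h_k=(1+[\alpha(k-1)]^4)^{-1}$, with $\alpha$ on a dyadic grid in $[1/n,1]$. If $\sum_k(k-1)^4\theta_k^2\leqslant1$, the oracle risk is $O(n^{-4/5})$. For $s>1/5$, a remainder of order $\sigma_{\max}^2$ therefore dominates the oracle risk, while a remainder of order $\sigma_\circ^2$ is $O(1/n)$.

## 4 Perturbed Selection of Ordered Smoothers

The estimator splits the shrinkage $1-h_i$ into dyadic layers. In each layer it minimizes a randomly perturbed risk estimate and then averages over the perturbation.

**Layers.** For $j=1,2,\dots$, put $u_j=2^{-j}$, $\eta^j=\sqrt{u_j}\,Y$, and

$$x_i^{h,j}=\min\Bigl\{2,\max\Bigl\{1,\frac{1-h_i}{u_j}\Bigr\}\Bigr\},\qquad S_j(x)=\sum_{i=1}^n\bigl[(x_i^2-1)(\eta_i^j)^2-2(x_i-1)\sigma_i^2\bigr].$$

For $x=x^{h,j}$, the numbers $u_j(x_i-1)$ and $u_j^2(x_i^2-1)$ are the integrals of $1$ and of $2t$ over $[0,1-h_i]\cap[u_j,2u_j]$. Consequently,

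$$\bar r(Y,\hat\theta^h)=\operatorname{tr}\Sigma+\sum_{j\geqslant1}u_jS_j(x^{h,j}).\tag{4}$$

The index $j$ is omitted when a single layer is considered.

**Candidates in a layer.** For a triple $q=(h,l,m)$ with $h\in\mathcal H$ and integers $0\leqslant l\leqslant m\leqslant n$, let

$$x_i^q=\begin{cases}1,&i\leqslant l,\\x_i^h,&l<i\leqslant m,\\2,&i>m,\end{cases}\qquad\pi(q)=\frac14\|x^q-x^h\|_\sigma^2.$$

For a pair of triples $p=(q,q')$, let

$$x_i^p=\sqrt{\frac{(x_i^q)^2+(x_i^{q'})^2}{2}},\qquad G(p)=\sum_{i=1}^n\sigma_i^2\Bigl(x_i^p-\frac{x_i^q+x_i^{q'}}2\Bigr),$$

$$\operatorname{pen}(p)=G(p)+\frac{\pi(q)+\pi(q')}2.$$

Each $x^p$ lies in $[1,2]^n$ and is nondecreasing in $i$. Every summand of $G(p)$ is nonnegative.

**Selection and averaging.** Let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of $Y$, and let $\mathsf E_\zeta$ denote expectation over $\zeta$ with $Y$ fixed. Put

$$\varphi(t)=2t+\frac38\log t,\qquad W(x)=\sum_{i=1}^n\bigl[(x_i-1)\eta_i\zeta_i-\varphi(x_i)(\zeta_i^2-\sigma_i^2)\bigr].$$

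In layer $j$, select

$$\hat p=\arg\min_p\bigl\{S(x^p)+\operatorname{pen}(p)-W(x^p)\bigr\},\qquad\hat x^j=x^{\hat p},\tag{5}$$

with ties broken by a fixed ordering of the pairs. The estimator is

$$\tilde\theta(Y)=Y-\sum_{j\geqslant1}z^j,\qquad z^j=u_j\,\mathsf E_\zeta[\hat x^j-1]\cdot Y-2\sqrt{u_j}\;\mathsf E_\zeta[\varphi(\hat x^j)\cdot\zeta],\tag{6}$$

where $\varphi$ acts coordinatewise. It is a function of $Y$, $\Sigma$, and $\mathcal H$ only. The series converges geometrically, because $\|z^j\|\leqslant u_j\|Y\|+C\sqrt{u_j\operatorname{tr}\Sigma}$.

Averaging the outputs of a perturbed selection rule is an old idea, familiar from bagging [12]. The use of convexity between candidates comes from the star algorithm [13], and giving back half of the convexity gain as a penalty comes from $Q$-aggregation [6].

The two earlier results to compare with are the following.

**Theorem 1** (Krymova [11]). *Let $\Sigma$ be positive definite, and let $\mathcal H$ be a set of ordered multipliers such that, for some $K_\circ>0$,*

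$$\|h\|^2-\|g\|^2\geqslant K_\circ\sum_i(h_i-g_i)\quad\text{for all }h\geqslant g\text{ in }\mathcal H.$$

*The exponential weighting estimate $\bar\theta$ of [11] with parameter $\beta\geqslant4$ satisfies, for all $\theta$,*

$$R(\bar\theta,\theta)\leqslant r^{\mathcal H}(\theta)+2\beta\sigma_{\max}^2\log\Bigl[C'\Bigl(1+\frac{r^{\mathcal H}(\theta)}{\sigma_{\min}^2}\Bigr)\Bigr],$$

*where $C'$ depends on $K_\circ$, $\beta$, $\sigma_{\max}/\sigma_{\min}$, and a bound on the spectral norm of $\Sigma\circ\Sigma$.*

**Theorem 2** (Bellec and Yang [5]). *If $\Sigma=\sigma^2I$ and $\mathcal H\subset[0,1]^n$ is a finite chain, the risk of the $Q$-aggregation estimate is at most $r^{\mathcal H}(\theta)+C\sigma^2$ for all $\theta$.*

The main result is the next theorem.

**Theorem 3.** *There is an absolute constant $C$ such that for every $\Sigma$, every set $\mathcal H$ of ordered multipliers, and every $\theta\in\mathbb R^n$,*

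$$\mathsf E_\theta\|\tilde\theta-\theta\|^2\leqslant\mathsf E_\theta\min_{h\in\mathcal H}\bar r(Y,\hat\theta^h)+C\sigma_\circ^2\leqslant r^{\mathcal H}(\theta)+C\sigma_\circ^2.$$

Compared with Theorem 1, the logarithm, the condition involving $K_\circ$, and the dependence on $\sigma_{\min}$ have disappeared, and $\sigma_{\max}^2$ is replaced by $\sigma_\circ^2$. For white noise, $\sigma_\circ^2=\sigma^2$, so the order is that of Theorem 2.

For stationary noise, the remainder is explicit and cannot be improved.

**Corollary 1.** *Let $\xi$ be a segment of a stationary Gaussian sequence with variance $\sigma^2$ and correlations $\gamma_k$, and put $s_n=\sigma^2\sum_{|k|<n}\gamma_k^2$. Then*

$$\frac{s_n}{720}\leqslant\sup_{\mathcal H}\,\inf_{\hat\theta}\,\sup_{\theta\in\mathbb R^n}\bigl[R(\hat\theta,\theta)-r^{\mathcal H}(\theta)\bigr]\leqslant Cs_n,$$

*where $\mathcal H$ runs over sets of ordered multipliers and $\hat\theta$ over all estimators. The upper bound is attained by $\tilde\theta$. In particular, the middle expression is bounded in $n$ if and only if $\sum_k\gamma_k^2<\infty$.*

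The stationary case is also addressed in [11, Corollary 1], by putting $\sigma_{\min}=\sigma_{\max}=\sigma$. These equalities for the extreme eigenvalues hold only when the noise is white.

## 5 Lower Bounds

The first bound applies to all estimators.

**Theorem 4.** *Let $\Sigma$ be arbitrary.*

*(i) There is a two-element set $\mathcal H$ of ordered multipliers such that every estimator $\hat\theta$ satisfies*

$$\sup_\theta\bigl[R(\hat\theta,\theta)-r^{\mathcal H}(\theta)\bigr]\geqslant\frac1{240}\,\frac{\operatorname{tr}\Sigma^2}{\operatorname{tr}\Sigma}.$$

*(ii) After a suitable renumbering of the coordinates, the same holds with $\sigma_\circ^2/240$ on the right-hand side.*

The second applies to every method that selects among the candidates or combines them with scalar weights.

**Theorem 5.** *For every $\Sigma$, there is a set $\mathcal H$ of ordered multipliers such that every estimator $\hat\theta=\sum_{h\in\mathcal H}w^h(Y)\hat\theta^h$ with real data-dependent weights satisfies*

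$$\sup_\theta\bigl[R(\hat\theta,\theta)-r^{\mathcal H}(\theta)\bigr]\geqslant c\,\sigma_{\max}^2.$$

For example, let the noise be stationary with $\sigma=1$ and $\gamma_k\asymp(1+|k|)^{-a}$, $0<a<1$. Then $\sigma_{\max}^2\asymp n^{1-a}$, and the worst-case remainders have the following orders.

| | $1/2<a<1$ | $a=1/2$ | $0<a<1/2$ |
|---|---|---|---|
| Any weighted sum, at least | $n^{1-a}$ | $n^{1/2}$ | $n^{1-a}$ |
| Estimator (6), optimal | $1$ | $\log n$ | $n^{1-2a}$ |

The case $1/2<a<1$ includes fractional Gaussian noise with Hurst index in $(1/2,3/4)$.

## 6 Proofs

The proof of Theorem 3 has three main steps.

1. A rotation of the pair $(\xi,\zeta)$ gives a formula for the risk in which the selection rule is not differentiated.
2. Within one layer, the terms linear in $\zeta$ are the ones that could be of order $\sigma_{\max}^2$. The function $\varphi$ is chosen so that they cancel to first order. The remaining terms are controlled by $\sigma_\circ$ and by the dispersion of $\hat x$, and the penalty yields a gain proportional to this dispersion.
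3. Two layers interact at coordinates where the upper layer shrinks although the lower one is not full. The parameters $l$ and $m$ prevent this from happening on a large set when the layers are far apart.

### 6.1 Auxiliary inequalities

The only nonelementary fact used is the equivalence of moments of Gaussian polynomials [14, Theorem 5.10]: if $X$ is a polynomial of degree at most two in a Gaussian vector, then

$$(\mathsf E|X|^{32})^{1/32}\leqslant C(\mathsf EX^2)^{1/2}.\tag{7}$$

All diameters below refer to $\|\cdot\|_\sigma$. The first lemma is the observation behind [5, Lemma 5.2].

**Lemma 1.** *For $0<\delta\leqslant1$, a finite chain of diameter at most $r$ splits into at most $\delta^{-2}$ parts of diameter at most $2\delta r$.*

*Proof.* Let $x^0$ be the least element. For $x\leqslant x'$ in the chain,

$$\|x'-x\|_\sigma^2\leqslant\|x'-x^0\|_\sigma^2-\|x-x^0\|_\sigma^2.$$

Cut $[0,r^2]$ into $\lceil1/(4\delta^2)\rceil\leqslant\delta^{-2}$ equal intervals and classify $x$ by the value of $\|x-x^0\|_\sigma^2$. ∎

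Let $x^p$, $p\in\mathcal P$, be any finite family in $[1,2]^n$. Call $\rho:\mathcal P\to[0,\infty)$ a *gauge* if, for all $r>0$ and $0<\delta\leqslant1$, the set $\{p:\rho(p)\leqslant r\}$ splits into at most $\delta^{-12}$ parts, within each of which $\|x^p-x^{p'}\|_\sigma\leqslant\delta r$.

**Lemma 2.** *Let $\rho$ be a gauge, let $\hat p\in\mathcal P$ be a measurable function of $\zeta$, and put $\hat x=x^{\hat p}$ and $\bar\rho^2=\mathsf E_\zeta\rho^2(\hat p)$. Let $f_i$ and $\omega_i\geqslant0$ be functions on $[1,2]$ that do not depend on $\zeta$.*

*(a) If $|f_i(s)-f_i(t)|\leqslant|s-t|$ for all $i,s,t$, then*

$$\Bigl|\mathsf E_\zeta\sum_if_i(\hat x_i)(\zeta_i^2-\sigma_i^2)\Bigr|\leqslant C\sigma_\circ\bar\rho.$$

*(b) If $[f_i(s)-f_i(t)]^2\leqslant|s-t|\,[\omega_i(s)+\omega_i(t)]$ for all $i,s,t$, then*

$$\Bigl|\mathsf E_\zeta\sum_if_i(\hat x_i)\zeta_i\Bigr|^2\leqslant C\sigma_\circ\bar\rho\;\mathsf E_\zeta\sum_i\omega_i(\hat x_i).$$

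*Proof.* Let $X_p$ be the sum in question with $x^p$ in place of $\hat x$. It is a centered polynomial in $\zeta$ of degree at most two. Put $\Omega(p)=\sum_i\omega_i(x_i^p)$ in case (b) and $\Omega=0$ in case (a). Write $d(p,p')=\|x^p-x^{p'}\|_\sigma$.

In case (a), definition (2) gives

$$\mathsf E_\zeta(X_p-X_{p'})^2\leqslant2\sigma_\circ^2d^2(p,p').$$

In case (b), let $A$ be the diagonal matrix with entries $|x_i^p-x_i^{p'}|^{1/2}$. Then $X_p-X_{p'}=\langle Av,\zeta\rangle$ for some $v$ with $\|v\|^2\leqslant\Omega(p)+\Omega(p')$. By (2), the Frobenius norm of $A\Sigma A$ is at most $\sigma_\circ d(p,p')$. Hence,

$$\mathsf E_\zeta(X_p-X_{p'})^2\leqslant\sigma_\circ d(p,p')\,[\Omega(p)+\Omega(p')].$$

Fix $\rho_*>\bar\rho$ and $\omega_*>\mathsf E_\zeta\Omega(\hat p)$. Put $\mathcal P_0=\varnothing$ and

$$\mathcal P_m=\{p:\rho(p)\leqslant2^m\rho_*,\ \Omega(p)\leqslant4^m\omega_*\},\quad m\geqslant1.$$

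By Markov's inequality, $\mathsf P(\hat p\notin\mathcal P_m)\leqslant2\cdot4^{-m}$. In particular, $\mathcal P_1$ contains some $p_0$.

Let $\Lambda=\sigma_\circ\rho_*$ in case (a) and $\Lambda=(\sigma_\circ\rho_*\omega_*)^{1/2}$ in case (b). If $p,p'\in\mathcal P_m$ and $d(p,p')\leqslant\delta2^m\rho_*$ with $\delta\leqslant1$, then (7) gives, in both cases,

$$\|X_p-X_{p'}\|_{L^{32}}\leqslant C\Lambda2^{3m/2}\delta^{1/2}.$$

For $v=0,1,\dots$, partition $\mathcal P_m$ using the gauge property with $\delta=2^{-v}$, and choose a representative in each part. For $v=0$, choose $p_0$. Link each representative of level $v\geqslant1$ to the representative of the part of level $v-1$ that contains it. There are at most $2^{12v}$ such links, and for large $v$ the parts have diameter zero. Therefore,

$$\Bigl\|\max_{p\in\mathcal P_m}|X_p-X_{p_0}|\Bigr\|_{L^{32}}\leqslant C\Lambda2^{3m/2}\sum_{v\geqslant1}2^{12v/32}2^{-v/2}\leqslant C\Lambda2^{3m/2}.$$

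Hölder's inequality on the events $\{\hat p\in\mathcal P_m\setminus\mathcal P_{m-1}\}$ now yields

$$|\mathsf E_\zeta X_{\hat p}|\leqslant\mathsf E_\zeta|X_{\hat p}-X_{p_0}|\leqslant C\Lambda\sum_{m\geqslant1}2^{3m/2}4^{-31m/32}\leqslant C\Lambda.$$

Let $\rho_*$ and $\omega_*$ decrease to their lower limits. ∎

**Lemma 3.** *Let $\alpha,\beta\in[0,1]^n$ be, respectively, nondecreasing and nonincreasing in $i$. Suppose one of them is fixed and the other is a measurable function of $\zeta$. Then*

$$\Bigl|\mathsf E_\zeta\sum_i\alpha_i\beta_i(\zeta_i^2-\sigma_i^2)\Bigr|\leqslant C\sigma_\circ\Bigl(\mathsf E_\zeta\sum_i\alpha_i\beta_i\sigma_i^2\Bigr)^{1/2}.$$

*Proof.* If both vectors take values in $\{0,1\}$, then $\alpha\cdot\beta=\mathbf 1_I$ for a possibly empty interval $I$ with one fixed endpoint. The vectors $x^I=1+\mathbf 1_I$ form a chain, and $\rho(I)=2\|\mathbf 1_I\|_\sigma$ is a gauge by Lemma 1. The claim is then Lemma 2(a) with $f_i(t)=t-1$. In general, write

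$$\alpha_i\beta_i=\int_0^1\!\!\int_0^1\mathbf 1\{\alpha_i>s\}\mathbf 1\{\beta_i>t\}\,ds\,dt$$

and use the concavity of the square root. ∎

### 6.2 A formula for the risk

The next lemma replaces Stein's formula. The rotation in its proof is the one used by Maurey and Pisier [15].

**Lemma 4.** *For each $j$, one has $\mathsf E_\theta\langle\xi,z^j\rangle=u_j\mathsf E_\theta D_j$, where*

$$D_j=\mathsf E_\zeta\sum_i\bigl[(\hat x_i^j-1)\zeta_i^2-2(\hat x_i^j)^2\eta_i^j\zeta_i\bigr].$$

*Proof.* For fixed $\theta$, the function $F_p=W(x^p)-S(x^p)-\operatorname{pen}(p)$ is a quadratic polynomial in $(\xi,\zeta)$. With $x=x^p$,

$$\nabla_\xi F_p=\sqrt{u_j}\,[(x-1)\cdot\zeta-2(x\cdot x-1)\cdot\eta],\qquad\nabla_\zeta F_p=(x-1)\cdot\eta-2\varphi(x)\cdot\zeta.$$

Let $H(\xi,\zeta)$ be the value of $\langle\zeta,\nabla_\xi F_p\rangle-\langle\xi,\nabla_\zeta F_p\rangle$ at $p=\hat p$. Put

$$\xi(t)=\xi\cos t+\zeta\sin t,\qquad\zeta(t)=\zeta\cos t-\xi\sin t.$$

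The function $t\mapsto\max_pF_p(\xi(t),\zeta(t))$ is periodic and Lipschitz. Wherever it is differentiable, its derivative equals that of every $F_p$ attaining the maximum, and so equals $H(\xi(t),\zeta(t))$. Thus, $\int_0^{2\pi}H(\xi(t),\zeta(t))\,dt=0$.

The pair $(\xi(t),\zeta(t))$ has the same law as $(\xi,\zeta)$, and $H$ grows at most quadratically. By Fubini's theorem, $\mathsf EH(\xi,\zeta)=0$. Multiplying by $\sqrt{u_j}$ and using $\mathsf E_\zeta\zeta=0$ gives the claim. ∎

Put

$$\bar x^j=\mathsf E_\zeta\hat x^j,\qquad b^j=2\mathsf E_\zeta[\varphi(\hat x^j)\cdot\zeta],\qquad w^j=u_jY-z^j.$$

Since $\sum_{k>j}u_k=u_j$,

$$\Bigl\|\sum_jz^j\Bigr\|^2=\sum_j\bigl(\|u_jY+z^j\|^2-\|u_jY\|^2\bigr)-2\sum_{j<k}\langle z^j,w^k\rangle.$$

Also, $u_jY+z^j=\sqrt{u_j}\,(\bar x^j\cdot\eta^j-b^j)$ and $\tilde\theta-\theta=\xi-\sum_jz^j$. Lemma 4 therefore gives

$$R(\tilde\theta,\theta)=\operatorname{tr}\Sigma+\mathsf E_\theta\Bigl[\sum_ju_jT_j-2\sum_{j<k}\langle z^j,w^k\rangle\Bigr],\tag{8}$$

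where

$$T_j=\|\bar x^j\cdot\eta^j-b^j\|^2-\|\eta^j\|^2-2D_j.$$

All these series converge absolutely and are dominated by $C(\|Y\|^2+\|\xi\|^2+\operatorname{tr}\Sigma)$. The bracket in (8) will be bounded pointwise, so $Y$ is fixed from now on.

### 6.3 One layer

Write $\hat p=(\hat q,\hat q')$, and let $\nu$ be the average of the laws of $\hat q$ and $\hat q'$. Define

$$P=\mathsf E_\zeta\operatorname{pen}(\hat p),\qquad\Gamma=\iint G(q,q')\,\nu(dq)\,\nu(dq'),\qquad L=P+\Gamma.$$

**Lemma 5.** *One has*

$$\mathsf E_\zeta S(\hat x)\leqslant\min_{h\in\mathcal H}S(x^h)+\frac32\mathsf E_\zeta W(\hat x)-\frac L2.\tag{9}$$

*Moreover, the family $(x^p)$ has a gauge with $\mathsf E_\zeta\rho^2(\hat p)\leqslant CL$.*

*Proof.* Put $N=\mathsf E_\zeta W(\hat x)$. For fixed $p$, the variable $W(x^p)$ is centered, so (5) implies

$$\mathsf E_\zeta[S(\hat x)+\operatorname{pen}(\hat p)]\leqslant N+S(x^p)+\operatorname{pen}(p).\tag{10}$$

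Taking $q=q'=(h,0,n)$ gives

$$\mathsf E_\zeta S(\hat x)\leqslant S(x^h)+N-P.\tag{11}$$

Next, with $U(q)=S(x^q)+\pi(q)$,

$$S(x^p)+\operatorname{pen}(p)=\frac{U(q)+U(q')}2-G(p).$$

Integrate (10) over $p$ with respect to $\nu\otimes\nu$. The terms $\int U\,d\nu$ cancel, leaving $\Gamma\leqslant N+\mathsf E_\zeta G(\hat p)\leqslant N+P$. Adding the nonnegative number $(N+P-\Gamma)/2$ to the right-hand side of (11) proves (9).

For $s,t\in[1,2]$,

$$\sqrt{\frac{s^2+t^2}2}-\frac{s+t}2\geqslant\frac{(s-t)^2}{16}.$$

Hence there is a triple $q_0$ with $\int\|x^q-x^{q_0}\|_\sigma^2\,\nu(dq)\leqslant16\Gamma$. For $q=(h,l,m)$, put

$$\rho_0^2(q)=\|x^q-x^{q_0}\|_\sigma^2+\|x^q-x^h\|_\sigma^2,\qquad\rho(q,q')=52\max\{\rho_0(q),\rho_0(q')\}.$$

Then $\int\rho_0^2\,d\nu\leqslant16\Gamma+4P$, so $\mathsf E_\zeta\rho^2(\hat p)\leqslant CL$.

To check that $\rho$ is a gauge, consider the triples with $\rho_0(q)\leqslant r$. Their vectors $x^h$ lie within $2r$ of $x^{q_0}$ and form a chain. By Lemma 1, they split into at most $\delta^{-2}$ parts of diameter at most $8\delta r$.

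Fix an element $x^g$ of one part. For $q=(h,l,m)$ with $x^h$ in this part, let $\tilde q=(g,l,m)$. Then

$$\|x^q-x^{\tilde q}\|_\sigma\leqslant8\delta r,\qquad\|x^{\tilde q}-x^g\|_\sigma\leqslant\|x^q-x^h\|_\sigma+\|x^h-x^g\|_\sigma\leqslant9r,$$

and

$$x^{\tilde q}=x^g-(x^g-1)\cdot\mathbf 1_{\{i\leqslant l\}}+(2-x^g)\cdot\mathbf 1_{\{i>m\}}.$$

The two corrections have disjoint supports, so each runs over a chain of nonnegative vectors of norm at most $9r$. Apply Lemma 1 to both chains. Altogether, the triples split into at most $\delta^{-6}$ parts, on which $x^q$ has diameter at most $(8+8+18+18)\delta r=52\delta r$.

Finally, for $p_1=(q_1,q_1')$ and $p_2=(q_2,q_2')$, the triangle inequality in $\mathbb R^2$ gives

$$2\|x^{p_1}-x^{p_2}\|_\sigma^2\leqslant\|x^{q_1}-x^{q_2}\|_\sigma^2+\|x^{q_1'}-x^{q_2'}\|_\sigma^2.$$

The product partition therefore has the required properties. ∎

Define

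$$B=\sum_ib_i^2\Bigl(\frac1{\bar x_i-1}+\frac1{2-\bar x_i}\Bigr).$$

If $\bar x_i\in\{1,2\}$, then $\hat x_i$ is almost surely constant and $b_i=0$. Such coordinates are omitted from the sum.

**Lemma 6.** *In every layer,*

$$B\leqslant C\sigma_\circ\sqrt L,\qquad T\leqslant\min_{h\in\mathcal H}S(x^h)-\frac L2+C\sigma_\circ\sqrt L.$$

*Proof.* By Lemma 5, Lemma 2 applies with $\bar\rho\leqslant C\sqrt L$. Note that $2\leqslant\varphi'\leqslant19/8$ on $[1,2]$.

Let $c_i=b_i/(\bar x_i-1)$, with $c_i=0$ at omitted coordinates, and let $B'=\sum_ic_ib_i$. Lemma 2(b) with $f_i=2c_i\varphi$ and $\omega_i(t)=36c_i^2(t-1)$ gives $(B')^2\leqslant C\sigma_\circ\sqrt L\,B'$. The other half of $B$ is treated in the same way, with $c_i=b_i/(2-\bar x_i)$ and $\omega_i(t)=36c_i^2(2-t)$. This proves the first inequality.

Put $V=\sum_i\eta_i^2\,\mathsf E_\zeta(\hat x_i-\bar x_i)^2$. Expanding the definition of $T$ gives

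$$T=\mathsf E_\zeta S(\hat x)-V+\|b\|^2+\mathsf E_\zeta\sum_i[4\hat x_i^2-4\bar x_i\varphi(\hat x_i)]\eta_i\zeta_i-2\mathsf E_\zeta\sum_i\hat x_i(\zeta_i^2-\sigma_i^2).$$

Substituting (9), one obtains

$$\begin{aligned}T\leqslant{}&\min_hS(x^h)-\frac L2-V+\|b\|^2+\mathsf E_\zeta\sum_ig_i(\hat x_i)\eta_i\zeta_i\\&-\mathsf E_\zeta\sum_i\Bigl[2\hat x_i+\frac32\varphi(\hat x_i)\Bigr](\zeta_i^2-\sigma_i^2),\end{aligned}\tag{12}$$

where $g_i(t)=\frac32t+4t^2-4\bar x_i\varphi(t)$. Here $\|b\|^2\leqslant B$, and the last term is at most $C\sigma_\circ\sqrt L$ by Lemma 2(a).

The function $\varphi$ satisfies $4t\varphi'(t)=\frac32+8t$. This gives the cancellation

$$g_i'(t)=4\varphi'(t)(t-\bar x_i).$$

Since $|s-t|\leqslant1$ on $[1,2]$, it follows that

$$[g_i(s)-g_i(t)]^2\leqslant144\,|s-t|\,[(s-\bar x_i)^2+(t-\bar x_i)^2].$$

Lemma 2(b) with $f_i=\eta_ig_i$ and $\omega_i(t)=144\eta_i^2(t-\bar x_i)^2$ yields

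$$\mathsf E_\zeta\sum_ig_i(\hat x_i)\eta_i\zeta_i\leqslant\bigl(C\sigma_\circ\sqrt L\,V\bigr)^{1/2}\leqslant V+C\sigma_\circ\sqrt L.$$

Inserting this in (12) proves the second inequality. ∎

### 6.4 Interaction of two layers

**Lemma 7.** *For all $j<k$,*

$$-2\langle z^j,w^k\rangle\leqslant u_kB_j+u_jB_k.\tag{13}$$

*If $k\geqslant j+5$, then also*

$$|\langle z^j,w^k\rangle|\leqslant C\sqrt{u_ju_k}\,\sigma_\circ^2.\tag{14}$$

*Proof.* Put $\hat\alpha=\hat x^j-1$ and $\hat\beta=2-\hat x^k$, and let $\bar\alpha$ and $\bar\beta$ be their expectations. All four vectors lie in $[0,1]^n$. The vectors $\hat\alpha,\bar\alpha$ are nondecreasing in $i$, and $\hat\beta,\bar\beta$ are nonincreasing. By (6),

$$z_i^j=u_j\bar\alpha_iY_i-\sqrt{u_j}\,b_i^j,\qquad w_i^k=u_k\bar\beta_iY_i+\sqrt{u_k}\,b_i^k.$$

If $\bar\alpha_i\bar\beta_i=0$, then $z_i^jw_i^k=0$. Otherwise, the inequality $-2(y-s)(y+t)\leqslant s^2+t^2$, valid for all real numbers, gives

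$$-2z_i^jw_i^k\leqslant u_k\bar\beta_i\frac{(b_i^j)^2}{\bar\alpha_i}+u_j\bar\alpha_i\frac{(b_i^k)^2}{\bar\beta_i}.$$

Summing over $i$ proves (13).

For (14), put

$$M=\sum_i\bar\alpha_i\bar\beta_i\sigma_i^2,\qquad Q=\sum_i\bar\alpha_i\bar\beta_iY_i^2.$$

The minimality in (5) gives one relation between $M$ and $Q$ in each layer.

*Layer $k$.* Fix $v\in\{0,\dots,n\}$ and replace each triple $(h,l,m)$ of $\hat p$ by $(h,l\wedge v,m\wedge v)$. This sets $\hat x_i^k$ to $2$ for $i>v$ and leaves the other coordinates unchanged. The term $G$ does not increase, and each $\pi(q)$ increases by at most $\frac12\sum_{i>v}\sigma_i^2(2-x_i^q)$. Moreover,

$$3\Bigl(2-\frac{x_i^q+x_i^{q'}}2\Bigr)\leqslant4-(x_i^p)^2\leqslant4(2-x_i^p).$$

So the penalty increases by at most $\sum_{i>v}\hat\beta_i\sigma_i^2$. The criterion in (5) cannot decrease, and hence

$$0\leqslant\sum_{i>v}\Bigl\{4u_k\hat\beta_iY_i^2-\hat\beta_i\sigma_i^2-\hat\beta_i\eta_i^k\zeta_i+[\varphi(2)-\varphi(\hat x_i^k)](\zeta_i^2-\sigma_i^2)\Bigr\}.$$

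Using $|\eta_i\zeta_i|\leqslant\eta_i^2+\zeta_i^2/4$, one gets

$$\frac34\sum_{i>v}\hat\beta_i\sigma_i^2\leqslant5u_k\sum_{i>v}\hat\beta_iY_i^2+\sum_{i>v}\beta_i'(\zeta_i^2-\sigma_i^2).$$

Here $\beta_i'=\varphi(2)-\varphi(\hat x_i^k)+\hat\beta_i/4$ is nonincreasing in $i$ and lies in $[0,3\hat\beta_i]$.

The vector $\bar\alpha$ is a nonnegative combination of the indicators $\mathbf 1_{\{i>v\}}$. Take this combination of the inequalities, then the expectation, and apply Lemma 3 to $\bar\alpha$ and $\beta'/3$. The result is

$$\frac34M\leqslant5u_kQ+C\sigma_\circ\sqrt M.\tag{15}$$

*Layer $j$.* Replace each triple $(h,l,m)$ of $\hat p$ by $(h,l\vee v,m\vee v)$. This sets $\hat x_i^j$ to $1$ for $i\leqslant v$ and leaves the other coordinates unchanged. Again $G$ does not increase, and each $\pi(q)$ increases by at most $\frac12\sum_{i\leqslant v}\sigma_i^2(x_i^q-1)$. Since $(x_i^q+x_i^{q'})/2\leqslant x_i^p$, the penalty increases by at most $\sum_{i\leqslant v}\hat\alpha_i\sigma_i^2$. Together with $(\hat x_i^j)^2-1\geqslant2\hat\alpha_i$, this gives

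$$0\leqslant\sum_{i\leqslant v}\Bigl\{-2u_j\hat\alpha_iY_i^2+3\hat\alpha_i\sigma_i^2+\hat\alpha_i\eta_i^j\zeta_i-[\varphi(\hat x_i^j)-\varphi(1)](\zeta_i^2-\sigma_i^2)\Bigr\}.$$

Bounding $\eta_i\zeta_i$ as before,

$$u_j\sum_{i\leqslant v}\hat\alpha_iY_i^2\leqslant\frac{13}4\sum_{i\leqslant v}\hat\alpha_i\sigma_i^2-\sum_{i\leqslant v}\alpha_i'(\zeta_i^2-\sigma_i^2).$$

Here $\alpha_i'=\varphi(\hat x_i^j)-\varphi(1)-\hat\alpha_i/4$ is nondecreasing in $i$ and lies in $[0,3\hat\alpha_i]$. The vector $\bar\beta$ is a nonnegative combination of the indicators $\mathbf 1_{\{i\leqslant v\}}$, so Lemma 3 yields

$$u_jQ\leqslant\frac{13}4M+C\sigma_\circ\sqrt M.\tag{16}$$

*Conclusion.* If $k\geqslant j+5$, then $u_k\leqslant u_j/32$. Substituting (16) in (15) gives

$$\Bigl(\frac34-\frac{65}{128}\Bigr)M\leqslant C\sigma_\circ\sqrt M.$$

Hence $M\leqslant C\sigma_\circ^2$, and then $u_jQ\leqslant C\sigma_\circ^2$ by (16).

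Put $\tau_i=\sqrt{u_j}\,|Y_i|+6|\zeta_i|$. Since $\mathsf E_\zeta\zeta=0$, one may subtract $\varphi(1)$ from $\varphi$ in $b^j$, and $\varphi(2)$ in $b^k$. Thus,

$$|z_i^j|\leqslant\sqrt{u_j}\,\mathsf E_\zeta[\hat\alpha_i\tau_i],\qquad|w_i^k|\leqslant\sqrt{u_k}\,\mathsf E_\zeta[\hat\beta_i\tau_i].$$

By the Cauchy–Schwarz inequality,

$$\frac{|z_i^jw_i^k|}{\sqrt{u_ju_k}}\leqslant\Bigl(\bar\alpha_i\,\mathsf E_\zeta[\hat\alpha_i\tau_i^2]\;\bar\beta_i\,\mathsf E_\zeta[\hat\beta_i\tau_i^2]\Bigr)^{1/2}\leqslant\frac12\mathsf E_\zeta\bigl[(\hat\alpha_i\bar\beta_i+\bar\alpha_i\hat\beta_i)\tau_i^2\bigr].$$

Now $\tau_i^2\leqslant2u_jY_i^2+72\sigma_i^2+72(\zeta_i^2-\sigma_i^2)$. By Lemma 3, the sum of the right-hand sides over $i$ is at most $C(u_jQ+M+\sigma_\circ\sqrt M)\leqslant C\sigma_\circ^2$. This proves (14). ∎

### 6.5 Proof of Theorem 3

For $j<k\leqslant j+4$, the right-hand side of (13) is at most $u_jB_j+16u_kB_k$. For the other pairs, use (14) and $\sum_{j<k}\sqrt{u_ju_k}<\infty$. This gives

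$$-2\sum_{j<k}\langle z^j,w^k\rangle\leqslant68\sum_ju_jB_j+C\sigma_\circ^2.$$

By Lemma 6, the bracket in (8) is therefore at most

$$\sum_ju_j\Bigl[\min_hS_j(x^{h,j})-\frac{L_j}2+C\sigma_\circ\sqrt{L_j}\Bigr]+C\sigma_\circ^2\leqslant\min_h\sum_ju_jS_j(x^{h,j})+C\sigma_\circ^2.$$

The last step maximizes over each $L_j\geqslant0$ and uses $\sum_ju_j=1$. Together with (4) and (8), this proves the first inequality of the theorem. The second holds because $\bar r$ is unbiased. ∎

### 6.6 Proofs of the lower bounds and of Corollary 1

*Proof of Theorem 4.* Let $d$ be nonnegative and nonincreasing, with $\|d\|_\sigma=1$. Put $v=(d^\intercal[\Sigma\circ\Sigma]d)^{1/2}$, and suppose that $v\max_id_i\leqslant1$. With $\varepsilon=v/(4\sqrt{30})$, the vectors $g=(1/2,\dots,1/2)$ and $h=g+\varepsilon d$ form a set $\mathcal H$ of ordered multipliers.

Draw $\theta$ from $\mathcal N(0,\Sigma)$. The Bayes estimator is $Y/2=\hat\theta^g$. So the maximal excess risk of any estimator is at least $\mathsf E[R(\hat\theta^g,\theta)-r^{\mathcal H}(\theta)]$. Furthermore,

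$$R(\hat\theta^g,\theta)-R(\hat\theta^h,\theta)=\varepsilon X-\varepsilon^2\sum_id_i^2(\theta_i^2+\sigma_i^2),\qquad X=\sum_id_i(\theta_i^2-\sigma_i^2).$$

The variable $X$ is a centered Gaussian quadratic form with $\mathsf EX^2=2v^2$. Diagonalizing it shows that $\mathsf EX^4\leqslant60v^4$. By Hölder's inequality,

$$\mathsf EX_+=\frac12\mathsf E|X|\geqslant\frac{(\mathsf EX^2)^{3/2}}{2(\mathsf EX^4)^{1/2}}\geqslant\frac v{\sqrt{30}}.$$

Consequently,

$$\mathsf E[R(\hat\theta^g,\theta)-r^{\mathcal H}(\theta)]\geqslant\varepsilon\,\mathsf EX_+-2\varepsilon^2\geqslant\frac{v^2}{240}.$$

For (i), take $d_i=(\operatorname{tr}\Sigma)^{-1/2}$. Then $v^2=\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\leqslant\operatorname{tr}\Sigma$, so $v\max_id_i\leqslant1$.

For (ii), take a maximizer $d$ in (2), so that $v=\sigma_\circ$. It can be chosen nonnegative, because $\Sigma\circ\Sigma$ has nonnegative entries. Renumber the coordinates to make it nonincreasing. The Lagrange condition and the Cauchy–Schwarz inequality for the positive semidefinite matrix $\Sigma\circ\Sigma$ give

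$$\sigma_\circ^2\sigma_i^2d_i=([\Sigma\circ\Sigma]d)_i\leqslant\sigma_i^2\sigma_\circ.$$

Thus, $v\max_id_i\leqslant1$ in this case too. ∎

*Proof of Corollary 1.* By (3), $\sigma_\circ^2\leqslant s_n$, so the upper bound follows from Theorem 3.

Let $X_{-1},X_0,X_1$ be the sums of $\xi_i^2$ over three consecutive blocks of length $n$ of the stationary sequence. Since $\operatorname{Cov}(\xi_i^2,\xi_k^2)=2\sigma^4\gamma_{i-k}^2\geqslant0$,

$$2n\sigma^2s_n\leqslant\operatorname{Cov}(X_0,X_{-1}+X_0+X_1)\leqslant3\operatorname{Var}X_0=6\operatorname{tr}\Sigma^2.$$

Hence $\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\geqslant s_n/3$, and Theorem 4(i) gives the lower bound. ∎

*Proof of Theorem 5.* Put $\lambda=\sigma_{\max}^2$, $\tau=\operatorname{tr}\Sigma$, and $\mu=\operatorname{tr}\Sigma^2/\tau$. Then $\lambda^2/\tau\leqslant\mu\leqslant\lambda\leqslant\tau$.

Let $\mathcal H$ consist of the constant multipliers $(t,\dots,t)$, where $t$ runs over a finite grid in $[0,1]$ of mesh at most $\sqrt{\mu/(3\tau)}$. Include in the grid the two values used for Theorem 4(i). Every weighted sum of the candidates has the form $\hat t(Y)Y$. Let $\Delta$ be its maximal excess risk. Theorem 4(i) gives $\Delta\geqslant\mu/240$, so it suffices to prove

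$$\Delta\geqslant\frac\lambda6-C\mu.\tag{17}$$

Let $e$ be a unit eigenvector of $\Sigma$ for the eigenvalue $\lambda$. Draw $\theta=\vartheta e$ with $\vartheta\sim\mathcal N(\sqrt\tau,\lambda)$. Both the estimator and the oracle will be compared with $Y/2$.

The variables $X=\langle Y,e\rangle\sim\mathcal N(\sqrt\tau,2\lambda)$ and $Z=\|Y\|^2-X^2$ are independent, with $\mathsf EZ=\tau-\lambda$ and $\operatorname{Var}Z=2(\mu\tau-\lambda^2)$. Also, $\mathsf E[\vartheta\mid Y]=(\sqrt\tau+X)/2$. With $A=Z-\sqrt\tau X$, it follows that

$$\mathsf E\bigl[\|\hat tY-\theta\|^2-\|Y/2-\theta\|^2\,\big|\,Y\bigr]=\Bigl(\hat t-\frac12\Bigr)A+\Bigl(\hat t-\frac12\Bigr)^2\|Y\|^2\geqslant-\frac{A^2}{4\|Y\|^2}.$$

Direct computation gives $\mathsf EA^2\leqslant2\tau(\lambda+\mu)$, $\mathsf E\|Y\|^2\geqslant2\tau$, and $\operatorname{Var}\|Y\|^2\leqslant16\lambda\tau$. By (7) and Markov's inequality for the fourth moment, the event $\{\|Y\|^2<3\tau/2\}$ has probability at most $C\lambda^2/\tau^2$. On this event, $A^2/(4\|Y\|^2)\leqslant(\tau+Z)/4\leqslant\tau$ by the Cauchy–Schwarz inequality. Therefore,

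$$\mathsf E\bigl[R(Y/2,\theta)-R(\hat tY,\theta)\bigr]\leqslant\frac{\mathsf EA^2}{6\tau}+\frac{C\lambda^2}\tau\leqslant\frac\lambda3+C\mu.\tag{18}$$

For a fixed $t$, one has $R(tY,\theta)=(1-t)^2\vartheta^2+t^2\tau$. Hence,

$$R(Y/2,\theta)-\min_{0\leqslant t\leqslant1}R(tY,\theta)=\frac{(\vartheta^2-\tau)^2}{4(\vartheta^2+\tau)}\geqslant\frac{(\vartheta-\sqrt\tau)^2}2-\frac{(\vartheta-\sqrt\tau)^4}{4\tau}.$$

Restricting $t$ to the grid increases the minimum by at most $(\vartheta^2+\tau)\mu/(3\tau)$, whose expectation is at most $\mu$. Thus,

$$\mathsf E\bigl[R(Y/2,\theta)-r^{\mathcal H}(\theta)\bigr]\geqslant\frac\lambda2-2\mu.$$

Subtracting (18) proves (17). ∎

## 7 Concluding Remarks

For Gaussian noise with known covariance, the price of aggregating ordered multipliers is of order $\sigma_\circ^2$ in the worst case over sets of multipliers and numberings of the coordinates. For stationary noise, this holds in the natural numbering. The largest eigenvalue in earlier bounds is unavoidable for weighted sums of the candidates, but not for general estimators.

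Several limitations remain. The constant in Theorem 3 has not been optimized, and no numerical study of the estimator (6) has been made. The estimator uses the whole matrix $\Sigma$, whereas the exponential weights of [11] use only its diagonal and its largest eigenvalue. The lower bounds concern the least favorable set $\mathcal H$, and a particular set may be cheaper. Finally, Lemma 7 uses the monotonicity of $h_i$ in $i$ required by Definition 1. Whether Theorem 3 holds for arbitrary chains, as Theorem 2 does in white noise, is left open.
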